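# DP OPTIMIZATION: GLOBAL OPTIMALITY FROM A SINGLE PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the necessary and sufficient global optimality condition of Bagirov and Ugon for a difference of convex polyhedral (DP) functions on $\mathbb R^n$. The proof takes the least-norm point of one polytope. This point either certifies the condition or gives an explicit point with a smaller objective value. No separation theorem, subdifferential calculus or existence theorem of linear programming is used. The argument extends to linear constraints, where the published condition needs Slater's assumption and a modified one does not. We also prove that the global search algorithm of Bagirov and Ugon is finite with exact local search. With inexact local search we prove this for objectives bounded from below, under two rules on the choices made by the algorithm. Without such rules it can fail.

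**Key words:** *DP optimization, codifferential, global optimality conditions, least-norm point, finite convergence*

**Mathematics Subject Classification:** *90C26, 90C46, 65K05*

## 1 Introduction

Continuous piecewise linear objectives occur in regression, classification and network design. Each of them is a difference of two maxima of finitely many affine functions [8], that is, a DP function. Such a function can have many local minimizers, so one needs a test that recognizes the global ones.

The main result of Bagirov and Ugon [2, Proposition 5.5 and Corollary 5.8] is such a test, expressed through codifferentials. It supplies the stopping rule of their global search algorithm. Our aim is to prove it in full generality and with as little machinery as possible.

Their final condition involves a polytope to which the point $(-1,0_n)$ has been adjoined. In [2] this point appears last, in a reformulation of a result already proved. We adjoin it first and then project the origin onto the polytope. The extra point forces a nonzero projection to have a negative first coordinate. Dividing by that coordinate produces a better point, and no other case can occur.

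Section 2 compares this argument with earlier ones, and Section 3 fixes the notation. The proof is in Section 4, followed by its local and constrained versions. Section 5 treats finite convergence, which is stated without proof in [2, Theorem 7.9], and is not needed for the main result. Examples and conclusions are in Sections 6 and 7.

## 2 Related work

Hiriart-Urruty [9] characterized global minimizers of differences of convex functions by $\varepsilon$-subdifferentials. For DP functions, Polyakova [12] gave conditions in terms of codifferentials [4]. Condition (c) of Theorem 4.1 below is also a case of a theorem of Demyanov on coexhausters [3], as stated in [1, Theorem 1]. Existence of solutions is studied in [13], and the structure of solution sets in [10].

All the difficulty lies in describing when a maximum of affine functions is nonnegative everywhere. The two closest treatments proceed as follows.

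* Bagirov and Ugon [2, Proposition 5.4] use the fact that a polyhedral function bounded from below attains its infimum. At a minimizer they apply a first-order condition, whose proof [2, Proposition 4.3] needs a projection and a step-size estimate. A separate computation with multipliers [2, Proposition 5.7] leads to the final form.
* Dolgopolik [5, Lemma 1], [6, Proposition 2] projects onto the polytope without the extra point and distinguishes three signs of the first coordinate. The positive sign requires boundedness from below and a formula for the $\varepsilon$-subdifferential. That formula is proved in [6, Proposition 1] by a separation argument with two further cases.

Our proof keeps the projection, which both treatments contain, and removes the other steps. This comparison is with the proofs in [2, 5, 6]. We have not examined the original proofs in [3, 12].

The ingredients are not new. The step $u/\mu$ used below appears in [2, 5, 6]. The equivalence of (a) and (b) in Theorem 4.1 amounts to Gordan's alternative [7] for a homogenized system. Adjoining coordinate vectors to a convex hull and taking a nearest point goes back at least to von Neumann and Morgenstern [14, §16], and a similar division by one coordinate occurs in least distance programming [11, Chapter 23]. Our contribution is to apply this classical device directly to the DP problem. None of these results is assumed in the proofs.

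## 3 Preliminaries

We minimize $f=f_1-f_2$ over $\mathbb R^n$, where

$$f_k(y)=\max_{i\in I_k}\varphi_{ki}(y),\qquad \varphi_{ki}(y)=\langle a^{ki},y\rangle-b_{ki},\qquad I_k=\{1,\dots,l_k\},\quad k=1,2.$$

For $p=(\eta,v)\in\mathbb R\times\mathbb R^n$ and $h\in\mathbb R^n$ write $p[h]=\eta+\langle v,h\rangle$. This expression is linear in $p$. Put $e=(-1,0_n)$.

At a point $x$, the components of the codifferential are the polytopes

$$df_k(x)=\operatorname{conv}\{p^{ki}:i\in I_k\},\qquad p^{ki}=\big(\varphi_{ki}(x)-f_k(x),\,a^{ki}\big).$$

We call the points $p^{ki}$ *generators*. For $q\in df_2(x)$ define

$$L_q=df_1(x)-q,\qquad C_q=\operatorname{conv}(L_q\cup\{e\}),\qquad \psi_q(h)=\max_{p\in L_q}p[h].$$

Since $p^{ki}[h]=\varphi_{ki}(x+h)-f_k(x)$, we have $f_k(x+h)-f_k(x)=\max_{p\in df_k(x)}p[h]$. Subtraction gives

$$f(x+h)-f(x)=\min_{q\in df_2(x)}\psi_q(h),\tag{3.1}$$

and the minimum is attained at a generator.

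A nonempty closed convex set $C\subset\mathbb R^{n+1}$ has a point $z$ of least Euclidean norm. For $p\in C$, the function $t\mapsto\|z+t(p-z)\|^2$ on $[0,1]$ is smallest at $t=0$. Its derivative there is nonnegative, so

$$\langle z,p\rangle\ge\|z\|^2\qquad\forall p\in C.\tag{3.2}$$

## 4 Necessary and Sufficient Conditions for Global Optimality

Condition (b) below is that of [2, Corollary 5.8], and condition (c) is that of [2, Proposition 5.5].

**Theorem 4.1.** *For any DP function $f$ and any $x\in\mathbb R^n$ the following are equivalent:*

*(a) $x$ is a global minimizer of $f$;*

*(b) $0_{n+1}\in C_q$ for every $q\in df_2(x)$;*

*(c) for every $q\in df_2(x)$, the set $L_q$ contains a point $(\eta,0_n)$ with $\eta\ge0$.*

*In (b) and (c) it suffices to let $q$ range over the generators.*

*Proof.* (a) ⇒ (b). Suppose that the least-norm point $z=(\mu,u)$ of some $C_q$ is nonzero. Taking $p=e$ in (3.2) gives $\mu\le-\|z\|^2<0$. Dividing (3.2) by $\mu$ gives $p[u/\mu]\le\|z\|^2/\mu$ for all $p\in L_q$. By (3.1),

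$$f(x+u/\mu)-f(x)\le\psi_q(u/\mu)\le\|z\|^2/\mu<0,\tag{4.1}$$

which contradicts (a).

(b) ⇒ (c). Write $0_{n+1}=\lambda p+(1-\lambda)e$ with $p\in L_q$ and $\lambda\in[0,1]$. Then $\lambda\neq0$ and $p=((1-\lambda)/\lambda,\,0_n)$.

(c) ⇒ (a). If $(\eta,0_n)\in L_q$ with $\eta\ge0$, then $\psi_q\ge\eta\ge0$ everywhere. If this holds for every generator $q$, then (3.1) gives (a). □

**Remark 4.2.** This completes the proof of the main result. It does not assume that $f$ is bounded from below. Whenever (b) fails, (4.1) exhibits a better point without a line search.

The local condition of [2, Proposition 4.5] follows.

**Corollary 4.3.** *A point $x$ is a local minimizer of $f$ if and only if $0_{n+1}\in L_q$ for every $q=(0,w)\in df_2(x)$.*

*Proof.* For $q=(0,w)$ we have $\psi_q(0_n)=0$, so no point of $L_q$ has a positive first coordinate. If $0_{n+1}\notin L_q$, the step (b) ⇒ (c) shows that $0_{n+1}\notin C_q$. Then (4.1) gives $h$ with $\psi_q(h)<0$. By convexity $\psi_q(th)<0$ for $0<t\le1$, so $x$ is not a local minimizer.

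Conversely, the inclusions give $\psi_q\ge0$ for each generator $q=(0,w)$. Any other generator $q=(\theta,w)$ has $\psi_q(0_n)=-\theta>0$. Hence the right side of (3.1) is nonnegative near $0_n$. □

### 4.1 Linearly constrained problems

Let $X=\{y:\langle c^i,y\rangle\le\beta_i,\ i=1,\dots,l\}$, with each equality constraint written as two inequalities. For $x\in X$ put

$$r^i=(\langle c^i,x\rangle-\beta_i,\,c^i),\qquad K=\Big\{\sum_i\nu_ir^i:\ \nu_i\ge0\Big\}.$$

Then $x+h\in X$ exactly when $r^i[h]\le0$ for all $i$.

**Theorem 4.4.** *A point $x\in X$ is a global minimizer of $f$ on $X$ if and only if*

$$0_{n+1}\in C_q+K\qquad\forall q\in df_2(x).\tag{4.2}$$

*If some point satisfies all the constraints strictly (Slater's condition), then (4.2) is equivalent to*

$$0_{n+1}\in\operatorname{conv}\big(L_q\cup\{e,r^1,\dots,r^l\}\big)\qquad\forall q\in df_2(x).\tag{4.3}$$

*Proof.* If the vectors in a nonnegative combination are linearly dependent, subtracting a suitable multiple of the dependence removes one of them and keeps the coefficients nonnegative. So $K$ is a finite union of cones spanned by linearly independent vectors, and is closed. Since $C_q$ is compact, $C_q+K$ is closed and convex.

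Suppose that its least-norm point $z=(\mu,u)$ is nonzero. As $C_q\subset C_q+K$, we obtain $\mu<0$ and (4.1) as before. Taking $p=z+r^i$ in (3.2) gives $\langle z,r^i\rangle\ge0$, that is, $r^i[u/\mu]\le0$. So the better point $x+u/\mu$ is feasible. This proves necessity.

For sufficiency, let $0_{n+1}=\lambda p+(1-\lambda)e+r$ with $p\in L_q$, $r\in K$ and $\lambda\in[0,1]$. If $x+h\in X$, then

$$\lambda\,p[h]=1-\lambda-r[h]\ge1-\lambda.$$

Hence $\lambda>0$ and $\psi_q(h)\ge p[h]\ge0$. Now apply (3.1).

Finally, dividing a representation in (4.2) by $1+\sum_i\nu_i$ gives (4.3). Conversely, let $0_{n+1}=sp+\sum_i\nu_ir^i$ be a convex combination with $p\in C_q$. If $x+h$ is strictly feasible, then $r^i[h]<0$ for all $i$, which excludes $s=0$. Division by $s$ gives (4.2). □

**Remark 4.5.** Condition (4.3) is that of [2, Corollary 5.10], where Slater's condition is not assumed. Example 6.2 shows that it cannot be omitted. The same obstruction is noted in [6, Remark 3].

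## 5 Finite Convergence of the Global Search

Put $g_j=f_1-\varphi_{2j}$ and $m_j=\inf g_j$. Then $f=\min_jg_j$, and $g_j(x+h)-f(x)=\psi_q(h)$ for $q=p^{2j}$. Call $j$ *active* at $x$ if $g_j(x)=f(x)$. Minimizing $g_j$ is a linear program, which has a solution when $m_j>-\infty$.

In this section $z_q=(\mu,u)$ denotes the least-norm point of $L_q$, where $q=(\theta,w)$. The following facts correspond to [2, Proposition 7.1].

**Proposition 5.1.** *Let $z_q\ne0_{n+1}$.*

1. *If $\mu<0$, then (4.1) holds with $z=z_q$.*
2. *If $\mu=0$, or if $\mu>0$ and $\|z_q\|>|\theta|$, then $f$ is unbounded from below.*

*Proof.* For 1, divide (3.2) by $\mu$. For 2, every $(\eta,v)\in L_q$ has $\eta\le|\theta|$, and in particular $\mu\le|\theta|$. By (3.2),

$$\langle u,v\rangle\ge\delta:=\|z_q\|^2-\mu|\theta|>0.$$

Thus $\psi_q(-tu)\le|\theta|-t\delta\to-\infty$ as $t\to\infty$. □

We now restate [2, Algorithm 7.7]. We merge its two optimality tests, since the first implies the second. We read its test $0<\theta<\|z_q\|$ with $|\theta|$, since $\theta\le0$. The exact search (E) allows any choice of index, and so includes [2, Algorithm 6.3]. The inexact search (I) is [2, Algorithm 6.12].

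**Algorithm 5.2.** Global search of Bagirov and Ugon.

*Step 1.* Choose $x^1$ and $\varepsilon>0$, and set $x:=x^1$.

*Step 2.* Run the chosen local search.

* **(E)** While $x$ fails to minimize $g_j$ for some active $j$, choose such a $j$. If $m_j=-\infty$, stop and report unboundedness. Otherwise move to a minimizer of $g_j$.
* **(I)** Choose $q=(0,w)\in df_2(x)$ with the largest $\|z_q\|$. If $\mu=0$ and $u\ne0_n$, stop and report unboundedness. If $\|z_q\|<\varepsilon$, go to Step 3. Otherwise move to $x+u/\mu$ and repeat.

*Step 3.* If condition (c) holds at $x$, stop and return $x$.

*Step 4.* Choose $q\in df_2(x)$ with $z_q\neq0_{n+1}$. If $\mu<0$, move to $x+u/\mu$. If Proposition 5.1(2) applies, stop and report unboundedness. Otherwise make a *fallback move* to any point with a smaller value of $f$. Return to Step 2.

By Theorem 4.1 and Proposition 5.1, Step 4 can always be carried out, every answer is correct, and every move strictly decreases $f$. Call $j$ *exhausted* if $f(x)\le m_j$. An exhausted index therefore stays exhausted.

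The next proof extends the argument of [2, Proposition 6.7] from one local search to the whole run. Let $N\le\infty$ be the number of local minimizers of $f$.

**Theorem 5.3.** *With search (E), Algorithm 5.2 finds a global minimizer or detects unboundedness. Over the whole run it solves at most $l_2$ linear programs in Step 2 and visits Step 3 at most $\min\{N,l_2\}$ times.*

*Proof.* An index chosen in (E) satisfies $m_j<g_j(x)=f(x)$, so it is not exhausted. After the linear program is solved, either the algorithm stops or $j$ is exhausted. Hence no index is chosen twice.

On reaching Step 3, the point $x$ minimizes every active $g_j$. Near $x$ the function $f$ is the minimum of these functions, so $x$ is a local minimizer and $f(x)\in\{m_1,\dots,m_{l_2}\}$. The values at successive visits strictly decrease. □

The first bound in [2, Theorem 7.9] is $2^lNp$, with $l$ and $p$ left unspecified. Theorem 5.3 replaces it by explicit counts.

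For search (I) the choices must be restricted, as Example 6.3 shows. We impose two rules, suggested by [2, Remarks 7.2 and 7.4]:

* **(R1)** The point $q$ is always a generator.
* **(R2)** A fallback move goes to a minimizer of some $g_j$ with $m_j<f(x)$.

Rule (R1) is compatible with (I). Indeed, $\|z_q\|$ is the distance from $q$ to $df_1(x)$, so it is convex in $q$, and the points $(0,w)\in df_2(x)$ form the convex hull of the active generators.

For nonempty $S\subset I_1$ put $A_S=\operatorname{conv}\{a^{1i}:i\in S\}$. Let $\gamma$ be the least positive number among the finitely many distances $\operatorname{dist}(a^{2j},A_S)$, or $1$ if all of them vanish. The idea of the next proof, that each move discards a piece or gains a fixed amount, is due to Dolgopolik [5].

**Theorem 5.4.** *Let $f$ be bounded from below and put $\Delta=f(x^1)-\inf f$. With search (I), rules (R1) and (R2), and any $\varepsilon>0$, Algorithm 5.2 returns a global minimizer after at most $M=l_2+\Delta/(2\gamma)$ moves.*

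*Proof.* It suffices to show that each move exhausts a new index or decreases $f$ by at least $2\gamma$. A fallback move exhausts a new index by (R2).

Any other move goes to $y=x+u/\mu$, where $q=p^{2j}$, $z_q=(\mu,u)$ and $\mu<0$. Write $z_q=\sum_{i\in S}\lambda_i(p^{1i}-q)$ as a convex combination with positive weights. By (4.1),

$$\varphi_{1i}(y)-\varphi_{2j}(y)-f(x)\ \le\ g_j(y)-f(x)\ \le\ \|z_q\|^2/\mu,\qquad i\in S.$$

The weighted average of the left sides is $z_q[u/\mu]=\|z_q\|^2/\mu$. So equality holds throughout.

If $a^{2j}\in A_S$, some convex combination of the functions $\varphi_{1i}-\varphi_{2j}$, $i\in S$, is constant. It is a minorant of $g_j$ and equals $g_j$ at $y$. Thus $f(y)\le g_j(y)=m_j<f(x)$, and $j$ is newly exhausted.

If $a^{2j}\notin A_S$, then $u+a^{2j}\in A_S$ implies $\|u\|\ge\gamma$. Hence

$$f(x)-f(y)\ge|\mu|+\|u\|^2/|\mu|\ge2\gamma.\qquad\square$$

**Remark 5.5.** Each iteration of (I) is a move or an exit, and consecutive exits are separated by a move in Step 4. So there are at most $M+1$ iterations, and only one if $\Delta=0$. Under the assumptions of Theorem 5.4 this gives the second bound of [2, Theorem 7.9], namely $N(\Delta/\varepsilon+1)$, whenever $\Delta=0$ or $\varepsilon\le\Delta/M$. We do not prove termination of (I) when $f$ is unbounded from below. That case can be detected beforehand by computing the numbers $m_j$.

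## 6 Illustrative Examples

**Example 6.1.** Let $f_1=0$ and $f_2(y)=\max\{0,-1-y\}$, so that $f(y)=\min\{0,1+y\}$. The point $x=0$ is a local minimizer. For $q=(-1,-1)$ we have $L_q=\{(1,1)\}$. Its least-norm point has a positive first coordinate, although $x$ is not a global minimizer.

The segment $C_q$ has least-norm point $(-1/5,\,2/5)$. Formula (4.1) gives the point $-2$ and the estimate $f(-2)\le-1$, which is exact.

**Example 6.2.** Minimize $f(y)=y_2$ over $\mathbb R^2$ subject to $y_1\le0$ and $-y_1\le0$. At every feasible point $r^1+r^2=0_3$, so (4.3) holds. Yet the problem has no minimizer. Thus (4.3) is not sufficient without Slater's condition.

**Example 6.3.** Let $f(y)=2|y|-\max\{0,y-1\}$. This function is nonnegative, and its only local minimizer is $0$. For $0<x<\min\{\varepsilon/2,1/5\}$,

$$df_1(x)=\operatorname{conv}\{(0,2),(-4x,-2)\},\qquad df_2(x)=\operatorname{conv}\{(0,0),(x-1,1)\}.$$

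Since $(-2x,0)\in df_1(x)$, search (I) exits without moving. The test in Step 3 fails. In Step 4 choose $q=(x-1,1)$. Then

$$L_q=\operatorname{conv}\{(1-x,1),(1-5x,-3)\}\ni(1-2x,0).$$

So $\mu>0$ and $\|z_q\|\le1-2x<|\theta|$, and a fallback move is made. The point $x/2$ is admissible, and the run $x,x/2,x/4,\dots$ never stops. Hence the inexact part of [2, Theorem 7.9] is false if the choices are unrestricted.

## 7 Conclusions

The global optimality condition of Bagirov and Ugon follows from one projection inequality, provided that $(-1,0_n)$ is adjoined before projecting. Adding the cone of the constraints gives a condition for linearly constrained problems that needs no constraint qualification. Their global search is finite for every DP function when the local search is exact. With inexact local search it is finite for functions bounded from below, under rules (R1) and (R2).
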